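# Correlated Secrets and the Limits of Additive Dalenius Leakage

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bordenabe and Smith proved that multiplicative $g$-leakage is equivalent to min-entropy leakage about correlated secrets, and left open what survives for additive leakage. We answer this for comparisons between two channels with $n$ inputs. For large $n$, there are channels whose posterior $g$-vulnerabilities are above $0.99$ and below $0.01$, although they give every correlated secret the same Bayes vulnerability to within $2^{-\Omega(n)}$. Up to polynomial factors and a small change of margin, we characterize the worst case by the size of identification codes. We also show that an increase of $\delta$ in $g$-vulnerability forces an increase of $(c\delta)^{(n+1)/2}$ for some correlated secret, and that this exponent is optimal for every $n\ge3$. Finally, we give explicit channels with an exponential one-sided separation at a small constant $\delta$.**

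***Index Terms*—Information leakage, composition refinement, identification codes.**

## I. Introduction

When a system component $C$ is replaced by a component $D$, we want to know how much harm the replacement can do. One answer considers all adversaries interested in the input $Y$, each described by a *gain function* $g$ [2]. Another considers only adversaries who try to guess a secret in one try, but lets that secret be any $X$ *correlated* with $Y$. Leakage about such an $X$ is called *Dalenius leakage*.

Bordenabe and Smith [1] showed that the two answers coincide for multiplicative leakage. Their proof normalizes a gain function into a correlation, and the normalizing factor cancels in a ratio. It does not cancel in a difference, and their Section VI leaves open whether there is a useful additive counterpart. In particular, if $D$ barely improves the chance of guessing *any* correlated secret, must it barely help any adversary with gains in $[0,1]$?

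Consider an example. The secret is a position $i\in\{1,\dots,m\}$ together with a bit $b$. Channel $C$ hides it by publishing a random $m$-bit string whose $i$th bit is $b$. Channel $D$ usually publishes nothing. Occasionally it adds noise to $b$ and hides the result in a random *codeword* of a fixed linear code. For a suitable code, $D$ raises the chance of guessing any correlated secret by at most $2^{-\Omega(m)}$. Yet an adversary who is rewarded for naming a codeword with $i$th bit $b$ gains a constant.

To state our results, let $n$ be the number of values of $Y$. Write $\delta$ for the largest increase in $g$-vulnerability caused by replacing $C$ with $D$, and $\beta$ for the largest increase in the Bayes vulnerability of a correlated secret of any size. Our contributions are as follows:

- For large $n$, we construct channels with $\delta$ arbitrarily close to 1 whose Dalenius vulnerabilities all agree to within $2^{-\Omega(n)}$. Hence any linear translation of additive $g$-leakage into Dalenius Bayes leakage needs exponentially large coefficients in the worst case (Section III).
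- We show that the least $\beta$ compatible with a given $\delta$ is the reciprocal of the size of an optimal identification code, up to polynomial factors and a small change of margin (Section IV).
- We derive the additive counterpart $\delta=O(\beta^{2/(n+1)})$ from a known theorem on polytopes, and prove that its exponent is optimal for every $n\ge3$ (Section V).
- We verify the explicit example above (Section VI).
- We show that, for $n^2\le k\le2^n$, a replacement that is harmless for every $k$-valued secret can leak $\frac12\log(n/\log k)-O(1)$ extra bits about a larger one. This is tight up to a doubly logarithmic term (Section VII).

Section II gives background, Section VIII discusses related work, and Section IX concludes.

## II. Technical Background

Throughout, $|\mathcal Y|=n\ge2$, all alphabets are finite, and $\log$ has base 2. We write $\mathbf 1$ for the all-ones vector and $e_y$ for the unit vectors.

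### A. Vulnerability and leakage

A *channel* $C$ is a row-stochastic matrix with rows indexed by $\mathcal Y$. For a prior $\psi\in\mathbb D\mathcal Y$ and a gain function $g:\mathcal W\times\mathcal Y\to[0,1]$, the prior and posterior *$g$-vulnerabilities* are

$$V_g[\psi]=\max_w\sum_y\psi_yg(w,y),\qquad V_g[\psi,C]=\sum_z\max_w\sum_y\psi_yC_{yz}g(w,y).$$

For a correlation $J\in\mathbb D(\mathcal X\times\mathcal Y)$, the *Dalenius Bayes vulnerabilities* are

$$DV[J]=\max_x\sum_yJ_{xy},\qquad DV[J,C]=\sum_z\max_x\sum_yJ_{xy}C_{yz}.$$

The additive leakages $\mathcal L_g^+(\psi,C)$ and $\mathcal{DL}^+(J,C)$ are the posterior values minus the prior ones. The multiplicative leakage $\mathcal{DL}(J,C)$ is $\log(DV[J,C]/DV[J])$.

The translation in [1, Theorem 4.1] takes $J_{wy}=g(w,y)\psi_y/\lambda$. It gives, for every $C$,

$$V_g[\psi,C]=\lambda\,DV[J,C],\qquad\lambda=\sum_{w,y}g(w,y)\psi_y\le|\mathcal W|.\tag{1}$$

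### B. Comparing two channels

*Definition 2.1:* The *$g$-excess* and the *Dalenius excess* of $D$ over $C$ are

$$\delta(C,D)=\sup_{\psi,g}\big(V_g[\psi,D]-V_g[\psi,C]\big),$$

$$\beta(C,D)=\sup_{\mathcal X,J}\big(DV[J,D]-DV[J,C]\big).$$

For $0<\delta<1$, let $\beta_n(\delta)$ be the infimum of $\beta(C,D)$ over pairs with $n$ inputs and $\delta(C,D)\ge\delta$, or 1 if there is no such pair.

The prior terms cancel, so both excesses are also differences of additive leakages. Both vanish exactly when $C$ is *composition refined* by $D$, meaning that $D=CR$ for some channel $R$ [1], [4], [5].

### C. Channels from matrices

For a nonnegative matrix $a$ with rows $a_x\in\mathbb R^n$, let $F_a(p)=\max_x\langle a_x,p\rangle$. For a function $F$ and a matrix $P$, let $F[P]$ be the sum of $F$ over the columns of $P$.

Let $P$ and $Q$ be nonnegative matrices with the same positive row sums $\rho_y$, and put $\sigma=\sum_y\rho_y$. Normalizing the rows of $P$ and $Q$ gives channels $C$ and $D$. With $\psi=\rho/\sigma$ and $a_{xy}=J_{xy}/\rho_y$, we have

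$$V_g[\psi,C]=F_g[P]/\sigma,\qquad DV[J,C]=F_a[P],\tag{2}$$

and likewise for $D$ and $Q$. We also use the *loss*

$$\ell_a(p)=\sum_yF_a(e_y)p_y-F_a(p).$$

It is a minimum of $|\mathcal X|$ linear forms with nonnegative coefficients, it vanishes at each $e_y$, and $\ell_a(\mathbf 1)\le1/\min_y\rho_y$. Because the row sums agree,

$$DV[J,C]-DV[J,D]=\ell_a[Q]-\ell_a[P].\tag{3}$$

## III. An Exponential Separation

We first show that control of all $k$-valued secrets gives additive control of all secrets.

*Lemma 3.1:* Let $\varepsilon\ge0$. If $DV[J,D]\le DV[J,C]+\varepsilon$ whenever $|\mathcal X|\le k$, then $\beta(C,D)\le\varepsilon+n/(k+1)$.

*Proof:* Let $J$ be any correlation, with marginal $\psi$ on $\mathcal Y$. Let $J'$ consist of the rows $x$ such that $J_{xy}>n\psi_y/(k+1)$ for some $y$. Each $y$ accounts for fewer than $(k+1)/n$ rows, so $J'$ has at most $k$ rows. Its total mass is at most 1. Extending $DV$ to such matrices by the same formula, with value 0 if there are no rows, we have

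$$\begin{array}{lll}&DV[J,D]&\\ \le&DV[J',D]+\frac n{k+1}\sum_{y,z}\psi_yD_{yz}&\text{(other rows are small)}\\ \le&DV[J',C]+\varepsilon+\frac n{k+1}&\text{(hypothesis, rescaled)}\\ \le&DV[J,C]+\varepsilon+\frac n{k+1}&\text{(restoring rows).}\end{array}$$

■

Next we split a large family of posteriors into two halves that no $k$-valued secret can tell apart.

*Lemma 3.2 (Halving):* Let $k\ge1$, $0<\varepsilon\le1$, and $M\ge k(5n/\varepsilon)^6$. For any $p_1,\dots,p_{2M}\in\mathbb D\mathcal Y$, the indices can be split into two sets of size $M$ with the following property. Whichever set is called $A$, the other being $A'$, there are channels $C,D$ and a prior $\psi$ such that:

1. $DV[J,D]\le DV[J,C]\le DV[J,D]+\varepsilon$ whenever $|\mathcal X|\le k$.
2. For every $g$, $V_g[\psi,D]$ is within $\varepsilon$ of $\frac1M\sum_{i\in A}V_g[p_i]$, and $V_g[\psi,C]$ is within $\varepsilon$ of $\frac1M\sum_{i\in A'}V_g[p_i]$.

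*Proof:* Put $\eta=\varepsilon/(2n)$, $\gamma=\eta^2$, and $q_i=p_i+\eta\mathbf 1$. Pair the indices, and split each pair by an independent fair coin. We claim that, with positive probability,

$$\Big|\frac1M\sum_{i\in A}\ell(q_i)-\frac1M\sum_{i\in A'}\ell(q_i)\Big|\le\gamma\,\ell(\mathbf 1)\tag{4}$$

for every minimum $\ell$ of at most $k$ linear forms with nonnegative coefficients.

If $\ell(\mathbf 1)=0$, all terms vanish, so assume $\ell(\mathbf 1)=1$. Then $0\le\ell(q_i)\le2$. Truncating the coefficients at $2/\eta$ changes no $\ell(q_i)$, since an affected form is still at least 2 at every $q_i$. Rounding the coefficients down to multiples of $\gamma/4$ then lowers each $\ell(q_i)$ by at most $\gamma/2$, since $\|q_i\|_1\le2$.

There are at most $(1+8/\eta^3)^{kn}\le\exp(3k/\eta^2)$ rounded functions. For each, Hoeffding's inequality shows that the left side of (4) exceeds $\gamma/2$ with probability at most $2\exp(-M\eta^4/32)$. As $M\ge128k/\eta^6$, a union bound proves the claim.

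Let $Q$ have columns $q_i/M$ for $i\in A$, together with $\gamma\mathbf 1$. Let $P$ have columns $q_i/M$ for $i\in A'$, together with columns $\theta_ye_y$ chosen to make the row sums agree. Applying (4) to $\ell(p)=p_y$ shows that $\theta_y\ge0$.

Every row sum is at least $\eta$. For $|\mathcal X|\le k$, (4) gives

$$0\le\ell_a[Q]-\ell_a[P]\le2\gamma\,\ell_a(\mathbf 1)\le2\eta\le\varepsilon,$$

which is part 1 by (3).

For part 2, note that $\sigma=1+n\eta+n\gamma\le1+\varepsilon$. On nonnegative vectors, $F_g$ is monotone, subadditive, and at most $\|\cdot\|_1$. So $F_g[Q]$ exceeds $\frac1M\sum_{i\in A}V_g[p_i]$ by an amount in $[0,\sigma-1]$. The same holds for $P$ and $A'$. Now apply (2). ■

We apply this lemma to a standard family of nearly disjoint sets (compare [13]).

*Lemma 3.3:* Let $k\ge1$, $0<\varepsilon\le1$, and $N=2k\lceil5n/\varepsilon\rceil^6$. There are channels $C,D$ satisfying part 1 of Lemma 3.2, a prior $\psi$, and a $\{0,1\}$-valued $g$ such that

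$$V_g[\psi,D]\ge1-\varepsilon,\qquad V_g[\psi,C]\le\varepsilon+12\sqrt{(\log N)/n}.$$

*Proof:* We find $N$ subsets of $\mathcal Y$ of a common size $s\ge1$ whose pairwise intersections have size at most $12s\sqrt{(\log N)/n}$. If $\log N>n$, equal sets will do.

Otherwise put $q=\lfloor\sqrt{n/\log N}\rfloor$ and $s=\lfloor n/q\rfloor$. Embed $[s]\times[q]$ in $\mathcal Y$, and take the graphs of $N$ independent random functions $[s]\to[q]$. The size of an intersection is binomial with mean $s/q\ge\frac12\log N$. By Chernoff's bound it reaches $6s/q$ with probability at most $2^{-6s/q}\le N^{-3}$. A union bound gives the required sets.

Let $p_i$ be uniform on the $i$th set, and apply Lemma 3.2. Take as rows of $g$ the indicators of the sets indexed by $A$. Then $V_g[p_i]=1$ on $A$, and $V_g[p_i]\le12\sqrt{(\log N)/n}$ on $A'$. ■

*Theorem 3.4:* Fix $0<\mu<1$ and put $c=\mu^2/10^4$. For all sufficiently large $n$, there are channels $C,D$, a prior $\psi$, and a $\{0,1\}$-valued $g$ with

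$$V_g[\psi,D]\ge1-2^{-cn},\qquad V_g[\psi,C]\le\mu,$$

such that every correlation $J$, with a secret of any size, satisfies

$$\big|DV[J,D]-DV[J,C]\big|\le2^{-cn}.$$

*Proof:* Use Lemma 3.3 with $\varepsilon=2^{-2cn}$ and $k=\lceil2^{2cn}\rceil$. For large $n$ we have $\log N\le16cn$, so $V_g[\psi,C]\le\varepsilon+0.48\mu\le\mu$. Lemma 3.1, applied in both directions, bounds the difference by $(n+1)2^{-2cn}\le2^{-cn}$. ■

It follows that the factor $\lambda$ in (1) cannot be avoided by a better choice of correlation, or even by combining many correlations with arbitrary signs.

*Corollary 3.5:* For large $n$ there are $\psi$ and $g$ with the following property. If finitely many reals $\lambda_j$ and correlations $J_j$ satisfy

$$\Big|\mathcal L^+_g(\psi,E)-\sum_j\lambda_j\mathcal{DL}^+(J_j,E)\Big|\le\tfrac14$$

for all channels $E$, then $\sum_j|\lambda_j|\ge2^{\Omega(n)}$.

*Proof:* Take $\mu=1/8$ in Theorem 3.4 and subtract the cases $E=D$ and $E=C$. This gives $\frac34-\frac12\le2^{-cn}\sum_j|\lambda_j|$. ■

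## IV. An Equivalence with Identification Codes

The construction above turned a code into a separation. We now show that every strong separation also contains a large code.

*Definition 4.1:* A *code of margin $\theta>0$* is a family of pairs $(p_i,g_i)\in\mathbb D\mathcal Y\times[0,1]^n$ such that

$$\langle g_i,p_i\rangle-\langle g_j,p_i\rangle\ge\theta\qquad\text{for all }i\ne j.$$

Let $N(n,\theta)$ be the largest size of such a code.

This is finite, since the $g_i$ are $\theta$-separated in the maximum norm. These are identification codes [12] for a noiseless channel, with a threshold that may depend on the message. The sender of message $i$ transmits $y\sim p_i$, and a receiver testing for message $j$ accepts with probability $g_j(y)$.

*Theorem 4.1:* For all $n\ge2$ and $0<\varepsilon<\delta<1$,

$$\frac{\varepsilon^2}{4N(n,\delta-\varepsilon)}\ \le\ \beta_n(\delta)\ \le\ \frac{(10n/\varepsilon)^7}{N(n,\delta+\varepsilon)}.$$

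*Proof:* For the first inequality, let $\delta(C,D)\ge\delta$. Put $\theta=\delta-\varepsilon$, $N=N(n,\theta)$, and $k=\lfloor2N/\varepsilon\rfloor$. Fix $\psi$ and $g$, and fix an optimal row of $g$ for each output of $D$. Draw $k+1$ independent outputs of $D$ under $\psi$, with posteriors $p_i$ and optimal rows $g_i$.

Call $i$ *isolated* if $\langle g_i-g_j,p_i\rangle\ge\theta$ for all $j\ne i$. The isolated indices form a code of margin $\theta$. By symmetry, the last index is therefore isolated with probability at most $N/(k+1)\le\varepsilon/2$.

When it is not isolated, one of $g_1,\dots,g_k$ is within $\theta$ of optimal for $p_{k+1}$. Hence, for some outcome of the first $k$ draws, the gain function $g'$ with these $k$ rows has $V_{g'}[\psi,D]\ge V_g[\psi,D]-\theta-\varepsilon/2$. So

$$\begin{array}{lll}&V_g[\psi,D]-V_g[\psi,C]&\\ \le&\theta+\varepsilon/2+V_{g'}[\psi,D]-V_{g'}[\psi,C]&(g'\text{ uses rows of }g)\\ \le&\delta-\varepsilon/2+k\,\beta(C,D)&\text{(equation (1)).}\end{array}$$

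Taking the supremum gives $\beta(C,D)\ge\varepsilon/(2k)\ge\varepsilon^2/(4N)$.

For the second inequality, take a code of margin $\delta+\varepsilon$ and size $N=N(n,\delta+\varepsilon)$. We may assume $N>(10n/\varepsilon)^7$. Put $M=\lfloor N/2\rfloor$ and $k=\lfloor M(\varepsilon/(10n))^6\rfloor\ge1$. Apply Lemma 3.2, with error $\varepsilon/2$, to $2M$ of the $p_i$.

Put $t_i=\langle g_i,p_i\rangle$, and name the halves so that $\sum_At_i\ge\sum_{A'}t_i$. Let $g$ have rows $g_i$ for $i\in A$. Then $V_g[p_i]=t_i$ on $A$, and $V_g[p_i]\le t_i-\delta-\varepsilon$ on $A'$. Hence $\delta(C,D)\ge\delta$. By Lemma 3.1,

$$\beta(C,D)\le\frac n{k+1}\le\frac{3n(10n/\varepsilon)^6}N\le\frac{(10n/\varepsilon)^7}N.$$

■

For example, fix a small $\mu>0$ and let $n$ grow. The sets in Lemma 3.3 give $\log N(n,1-\mu)=\Omega(\mu^2n)$. Conversely, a code of margin $1-\mu$ gives a matrix $(\langle g_j,p_i\rangle)$ of rank at most $n$ that is entrywise within $\mu$ of the identity. Alon [14] shows that such an $N\times N$ matrix has rank $\Omega(\log N/(\mu^2\log(1/\mu)))$ when $N^{-1/2}\le\mu<1/4$. So Theorem 4.1, with $\varepsilon=\mu/2$, yields

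$$\Omega(\mu^2n)\le\log\frac1{\beta_n(1-\mu)}\le O\big(\mu^2\log(1/\mu)\,n\big).$$

The factor $\log(1/\mu)$ is the same gap that remains for small-error equality protocols in [13].

## V. Bounding the $g$-Excess

We now determine how $\beta_n(\delta)$ depends on $\delta$.

*Theorem 5.1:* There are absolute constants $c_1,c_2>0$ such that, for all $n\ge3$ and $0<\delta<1$,

$$(c_1\delta)^{(n+1)/2}\le\beta_n(\delta)\le(c_2n^6\delta)^{(n+1)/2}.$$

Thus $\delta(C,D)\le c_1^{-1}\beta(C,D)^{2/(n+1)}$. No larger exponent is valid, even with a constant depending on $n$. Together with Theorem 3.4, this also gives $\beta_n(\delta)=2^{-\Theta(n)}$ for each fixed $\delta\in(0,1)$.

### A. The general bound

For a nonzero nonnegative matrix $a$, let $K(a)$ consist of the vectors whose entrywise absolute value is dominated by a convex combination of rows of $a$. This is a symmetric convex body in a coordinate subspace. Its support function on nonnegative vectors is $F_a$.

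Suppose that a polytope $K'$ with $k$ vertices satisfies $K'\subseteq K(a)\subseteq\tau K'$. The entrywise absolute values of its vertices also lie in $K(a)$. They therefore form a $k$-row matrix $a'$ with

$$F_a(p)/\tau\le F_{a'}(p)\le F_a(p)\qquad(p\ge0).\tag{5}$$

*Proof of the first inequality:* Naszódi, Nazarov, and Ryabogin [15] show that, for $0<\varepsilon<1/2$, every convex body $K\subset\mathbb R^d$ with centroid 0 contains a polytope $K'\supseteq(1-\varepsilon)K$ with at most $e^{O(d)}\varepsilon^{-(d-1)/2}$ vertices.

Apply this to $K(g)$ with $\varepsilon=\delta/3$. We obtain a gain function with at most $k=e^{O(n)}\varepsilon^{-(n-1)/2}$ rows. By (5) and (1), $\delta(C,D)\le\varepsilon+k\,\beta(C,D)$. So $\delta(C,D)\ge\delta$ implies $\beta(C,D)\ge2\delta/(3k)$. ■

### B. A local test for strict convexity

Put $d=n-1\ge2$. Let $T\subset\mathbb R^d$ be a regular simplex centered at 0 whose vertices $v_0,\dots,v_d$ are unit vectors. For $f:\mathbb R^d\to\mathbb R$, consider the Jensen gaps

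$$\begin{aligned}E_*&=\tfrac1{d+1}\textstyle\sum_if(v_i)-f(0),\\E_i&=\tfrac1d\textstyle\sum_{j\ne i}f(2v_j)-f(-2v_i/d),\\E_{ij}&=\tfrac23f(v_i)+\tfrac13f(2v_j)-f\big(\tfrac23(v_i+v_j)\big)\qquad(i\ne j).\end{aligned}$$

Let $E$ be the sum of these $1+n^2$ gaps, and define

$$S=\tfrac1{d+1}\textstyle\sum_if(2v_i)-f(0),\qquad\Lambda(f)=S-(3d+5)E.$$

The functional $\Lambda$ is linear and vanishes on affine functions. It is a difference $\Lambda^+-\Lambda^-$ of finitely supported nonnegative measures on $2T$, each of mass $\omega=1+(3d+5)(1+n^2)\le5n^3$.

For the function

$$\varphi(\xi)=\max\{1,-d\langle v_0,\xi\rangle,\dots,-d\langle v_d,\xi\rangle\},$$

substitution gives $E=0$ and $S=1$, so $\Lambda(\varphi)=1$. Here $d\ge2$ is needed to get $E_{ij}=0$.

*Lemma 5.2:* If $f$ is convex and $t$ is a supporting affine function at 0, then $f-t\ge\Lambda(f)$ on the boundary of $2T$.

*Proof:* Subtracting $t$, assume $f\ge0$ and $f(0)=0$. All gaps lie in $[0,E]$, so $0\le f(v_i)\le(d+1)E$. The identity

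$$3(E_{ij}-E_{ji})=2\big(f(v_i)-f(v_j)\big)+f(2v_j)-f(2v_i)$$

gives $|f(2v_i)-f(2v_j)|\le(2d+5)E$. Hence $f\ge S-(2d+5)E$ at every vertex of $2T$.

On a facet, let $\chi$ be the affine interpolant of $f$ at the vertices, minus $f$. Then $\chi$ is concave and nonnegative, and is at most $E$ at the centroid. For each $\xi$ in the facet, the centroid equals $\xi/d+(1-1/d)\xi'$ for some $\xi'$ in the facet. Thus $\chi(\xi)\le dE$, and $f(\xi)\ge S-(3d+5)E$. ■

### C. Optimality of the exponent

*Proof of the second inequality:* For an integer $j\ge1$, put

$$k=j^d,\quad m=10^4j,\quad h=\frac1{2m},\quad r=\frac h8,\quad\gamma=\frac{hk^{1-1/d}}{m^d}=\frac{2h^2}{10^{4(d-1)}}.$$

Divide $[\frac14,\frac34]^d$ into $m^d$ cubes of side $h$, and let $U$ be their set of centers. The simplices $T_u=u+2rT$, for $u\in U$, are disjoint and lie in $[\frac14,\frac34]^d$. Write $\Lambda_u(f)=\Lambda(f(u+r\,\cdot))$.

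Give $Q$ a column $m^{-d}\Lambda^+(\xi)\,(u+r\xi,1)$ for each $u\in U$ and each atom $\xi$ of $\Lambda^+$, and one further column $\gamma\mathbf 1$. Build $P$ in the same way from $\Lambda^-$, with further columns $\gamma e_y$ in place of $\gamma\mathbf 1$. The row sums agree because $\Lambda$ vanishes on affine functions. They lie in $[1,\omega+\gamma]$, so $\sigma\le6n^4$.

For any nonnegative $a$, with $f(\xi)=F_a(\xi,1)$, we have

$$F_a[Q]-F_a[P]=m^{-d}\sum_u\Lambda_u(f)-\gamma\,\ell_a(\mathbf 1).\tag{6}$$

*The $g$-excess is large.* Put $\kappa=hr/(4d)=h^2/(32d)$ and

$$\Phi(\xi)=\max_{u\in U}\Big(2\langle u,\xi\rangle-|u|^2+\kappa\,\varphi\big((\xi-u)/r\big)\Big).$$

For $\xi\in T_u$, the term for $u$ is at least $|\xi|^2-h^2/16$. Any other center is at a distance $R\ge3h/4$ from $\xi$, and its term is at most

$$|\xi|^2-R^2+hR/4\le|\xi|^2-3h^2/8.$$

So the term for $u$ attains the maximum throughout $T_u$, and $\Lambda_u(\Phi)=\kappa$.

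The affine pieces of $\Phi+d$ have slopes $2u$ or $2u-hv_i/4$. Their constant terms are $d-|u|^2+\kappa$ or $d-|u|^2+h\langle v_i,u\rangle/4$. All these coefficients lie in $[0,2d]$. Hence $(\Phi(\xi)+d)/(2d)=F_g(\xi,1)$ for a gain function $g$. Since $\ell_g(\mathbf 1)\le n$, (2) and (6) give

$$\delta(C,D)\ge\frac1{6n^4}\Big(\frac{h^2}{64d^2}-n\gamma\Big)\ge\frac{h^2}{768n^6}.\tag{7}$$

*The Dalenius excess is small.* Take any $J$, with $a$ as in (2), so that $\sum_x\|a_x\|_1\le1$. Put $f(\xi)=F_a(\xi,1)$, and call $u$ *positive* if $\Lambda_u(f)>0$. For each positive $u$, choose a row $x(u)$ attaining $f(u)$, and let $s_u\in\mathbb R^d$ be its slope. Let $B_u$ be the open ball with center $s_u$ and radius $R_u=4\Lambda_u(f)/h$.

Let $s\in B_u$. Points of $T_u$ are within $h/4$ of $u$, so Lemma 5.2 shows that $f-\langle s,\cdot\rangle$ is strictly larger on the boundary of $T_u$ than at $u$. By convexity, this function attains its global minimum, and does so only in $T_u$. This has two consequences:

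- The balls $B_u$ are disjoint. In particular, the rows $x(u)$ are distinct.
- Every point of $B_u$ is a subgradient of $f$ at some point of $[\frac14,\frac34]^d$.

Up to an affine function, $f(\xi)$ equals $-\ell_a(\xi,1)$, which lies in $[-\ell_a(\mathbf 1),0]$ on $[0,1]^d$. Therefore all the $B_u$ lie in one ball of radius $4\ell_a(\mathbf 1)$.

By comparison of volumes and Hölder's inequality, $q$ disjoint balls inside a ball of radius $R$ have radii summing to at most $q^{1-1/d}R$. We use this twice.

Call a positive $u$ *heavy* if $\|a_{x(u)}\|_1>1/k$, and *light* otherwise. There are fewer than $k$ heavy centers. If there is exactly one light center, reclassify it as heavy. Then

$$m^{-d}\sum_{u\text{ heavy}}\Lambda_u(f)\le m^{-d}\cdot\frac h4\cdot k^{1-1/d}\cdot4\ell_a(\mathbf 1)=\gamma\,\ell_a(\mathbf 1).$$

This is cancelled by the last term of (6).

If light centers remain, there are at least two, and each has $|s_u|\le1/k$. Disjointness forces $R_u\le2/k$, so their balls lie within distance $3/k$ of the origin. Hence

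$$m^{-d}\sum_{u\text{ light}}\Lambda_u(f)\le m^{-d}\cdot\frac h4\cdot m^{d-1}\cdot\frac3k=\frac{3h^2}{2k}\le j^{-(n+1)}.$$

So $\beta(C,D)\le j^{-(n+1)}$, while (7) gives $\delta(C,D)\ge c/(n^6j^2)$ for an absolute $c>0$. If $\delta\le c/n^6$, take $j=\lfloor\sqrt{c/(n^6\delta)}\rfloor$ to obtain the claim with $c_2=4/c$. Otherwise the claimed bound exceeds 1. ■

## VI. An Explicit Separation

We return to the example in the Introduction. Its analysis needs a tail comparison between limited and full independence. Let $\zeta$ be uniform on $\{\pm1\}^m$. For a finite $T\subset\mathbb R^m$, write $\|v\|_T=\max_{a\in T}|\langle a,v\rangle|$. We use three known facts.

1. $\mathbb E\|\zeta\|_T^2\le2(\mathbb E\|\zeta\|_T)^2$ [17].
2. For $S=\langle a,\zeta\rangle$ and $q\ge p\ge2$, we have $\|S\|_{L^q}\le\sqrt{(q-1)/(p-1)}\,\|S\|_{L^p}$ [18].
3. There is an absolute $L_0$ such that, if $\mathbb E\|\zeta\|_T\le2$, each $a\in T$ can be written as $a'+a''$ with $\|a'\|_1\le L_0$, and there are maps $\tau_j:T\to T$ with at most $2^{2^j}$ values such that
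$$\sum_{j\ge0}2^{j/2}\|a''-\tau_j(a)''\|_2\le L_0\qquad(a\in T).$$
This is the Bernoulli theorem of Bednorz and Latała [19], combined with Talagrand's majorizing measure theorem [20].

*Lemma 6.1:* There is an absolute constant $L$, a power of two, with the following property. Let $t\ge2$ be a power of two, let $z\in\{\pm1\}^m$ have $t$-wise independent uniform coordinates, and let $|T|\le2^t$. Then

$$\Pr[\|z\|_T>L]\le16\Pr[\|\zeta\|_T>1]+2\cdot16^{-t}.$$

*Proof:* Put $\alpha=\Pr[\|\zeta\|_T>1]$. We may assume $\alpha<1/16$. By fact 1 and the Paley–Zygmund inequality, $\mathbb E\|\zeta\|_T>2$ would give $\alpha\ge1/8$. So fact 3 applies. Write $t=2^{j_1}$. We may take $\tau_{j_1}$ to be the identity.

Let $p=2^{j_0}$ be the largest power of two in $[2,t]$ with $\alpha<4^{-p}$. By maximality, $16^{-p}\le\alpha+16^{-t}$.

For a nonzero $a\in T$ and $S=\langle a,\zeta\rangle$, fact 2 and Paley–Zygmund give

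$$\Pr\big[|S|>\tfrac12\|S\|_{L^p}\big]\ge(1-2^{-p})^2\,3^{-p}\ge4^{-p}>\alpha.$$

Hence $\|S\|_{L^p}\le2$. Linear forms in $z$ and in $\zeta$ have the same even moments up to order $t$. So Markov's inequality gives $|\langle\tau_{j_0}(a),z\rangle|\le64$ for all $a$, except with probability at most $2^p32^{-p}=16^{-p}$.

For $j_0<j\le j_1$, there are at most $4^{2^j}$ vectors of the form $v=\tau_j(a)''-\tau_{j-1}(a)''$. Apply fact 2 and Markov's inequality at order $2^j$. All these vectors satisfy $|\langle v,z\rangle|\le64\cdot2^{j/2}\|v\|_2$, except with total probability at most $\sum_{j>j_0}16^{-2^j}\le16^{-p}$.

Outside the two exceptional events, the decomposition

$$a=\tau_{j_0}(a)+\big(a'-\tau_{j_0}(a)'\big)+\sum_{j_0<j\le j_1}\big(\tau_j(a)''-\tau_{j-1}(a)''\big)$$

gives $|\langle a,z\rangle|\le64+2L_0+64(1+\sqrt2)L_0$. Choose $L$ at least this large. ■

Take an explicit family of binary linear codes of length $m$, rate at least $1-(128L)^{-2}$, and distance $\Omega(m)$, such as Justesen's [21]. Let $\Gamma\subseteq\{\pm1\}^m$ be the dual code. Then $\log|\Gamma|\le m/(128L)^2$, and a uniform word of $\Gamma$ is $t$-wise independent for a power of two $t=\Omega(m)$.

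Let $\mathcal Y=[m]\times\{\pm1\}$, so that $n=2m$. On input $(i,b)$:

- $C$ outputs a uniform word of $\{\pm1\}^m$ whose $i$th entry is $b$.
- $D$ outputs $\bot$ with probability $31/32$. Otherwise it negates $b$ with probability $(1-1/L)/2$, and outputs a uniform word of $\Gamma$ whose $i$th entry is the result.

Both channels can be sampled in time polynomial in $n$.

*Theorem 6.2:* These channels satisfy $\delta(C,D)\ge1/(128L)$ and $\beta(C,D)\le2^{-\Omega(n)}$.

*Proof:* Let $\psi$ be uniform, and let the guess $w\in\Gamma$ gain 1 if $w_i=b$ and 0 otherwise. Guessing the output of $D$, when it is a word, gives $V_g[\psi,D]\ge\frac12+\frac1{64L}$. The subgaussian maximal inequality gives

$$V_g[\psi,C]=\frac12+\frac{\mathbb E\max_{w\in\Gamma}\langle w,\zeta\rangle}{2m}\le\frac12+\sqrt{\frac{\ln|\Gamma|}{2m}}\le\frac12+\frac1{128L}.$$

Now let $J$ have at most $2^t$ rows, with marginal $\pi$ on $\mathcal X$ maximized at $x_0$. Put $a_{xi}=J_{x,(i,1)}-J_{x,(i,-1)}$ and

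$$f(v)=\max_x\big(\pi_x-\pi_{x_0}+\langle a_x-a_{x_0},v\rangle\big).$$

Since $\|a_x\|_1\le\pi_x$, we have $0\le f\le2$ on $[-1,1]^m$. With $z$ uniform on $\Gamma$,

$$\mathcal{DL}^+(J,C)=\mathbb Ef(\zeta),\qquad\mathcal{DL}^+(J,D)=\tfrac1{32}\mathbb Ef(z/L).$$

For $u>0$, we have $f(v)>u$ exactly when $\langle a,v\rangle>1$ for some $a$ in

$$T=\big\{(a_x-a_{x_0})/(u+\pi_{x_0}-\pi_x):x\in\mathcal X\big\}.$$

Lemma 6.1 and the symmetry of $\zeta$ therefore give

$$\Pr[f(z/L)>u]\le32\Pr[f(\zeta)>u]+2\cdot16^{-t}.$$

Integrating over $0<u<2$ yields $\mathcal{DL}^+(J,D)\le\mathcal{DL}^+(J,C)+16^{-t}$. By Lemma 3.1, $\beta(C,D)\le16^{-t}+n2^{-t}$. ■

The long outputs are unavoidable. An optimal adversary for $D$ uses at most one guess per output, so (1) shows that $D$ has at least $\delta(C,D)/\beta(C,D)$ outputs.

## VII. Multiplicative Dalenius Leakage

The multiplicative equivalence of [1] is exact, but places no bound on the size of the correlated secret. Our construction shows how much a size bound costs.

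*Theorem 7.1:* Let $n\ge9$ and $n^2\le k\le2^n$. Consider pairs with $\mathcal{DL}(J,D)\le\mathcal{DL}(J,C)$ whenever $|\mathcal X|\le k$. Let $\Delta$ be the supremum of $\mathcal{DL}(J,D)-\mathcal{DL}(J,C)$ over these pairs and all $J$. Then

$$\tfrac12\log\frac n{\log k}-O(1)\le\Delta\le\tfrac12\log\frac n{\log k}+\tfrac12\log\log\frac{2n}{\log k}+O(1).$$

*Proof:* For the lower bound, use Lemma 3.3 with $\varepsilon=n^{-1/2}$. Then $\log N=O(\log k)$, so $V_g[\psi,D]/V_g[\psi,C]=\Omega(\sqrt{n/\log k})$. By (1), this is also a ratio of Dalenius vulnerabilities.

For the upper bound we use Barvinok's theorem [16]. It implies that, for each integer $s\ge1$, a symmetric convex body $K$ of dimension at most $n$ admits a polytope $K'\subseteq K\subseteq\tau K'$ with at most $8\binom{n+s}s$ vertices, where $\tau=6\sqrt{e(1+n/s)}$. If this number of vertices is at most $k$, then (5), applied to $K(J)$, gives $DV[J,D]\le\tau\,DV[J,C]$.

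Put $b=\log k$, $l=\log(2n/b)\ge1$, and $s=\max\{1,\lfloor b/(16l)\rfloor\}$. If $s=1$, the number of vertices is at most $8(n+1)\le k$. Otherwise its logarithm is at most $3+s\log(e(1+n/s))\le3+7b/16\le b$. In both cases $s\ge b/(32l)$, so $\tau^2=O(nl/b)$. ■

Thus a guarantee of $O(1)$ extra bits requires checking correlated secrets of $\Omega(n)$ bits, although $Y$ itself has only $\log n$ bits.

## VIII. Related Work

The closest work is [1], which supplies both the translation (1) and the additive question. Additive leakage and its Dalenius capacity bounds were developed by Alvim et al. [3]. Those bounds concern a single channel, whereas our results compare two.

The equivalence between composition refinement and the $g$-leakage order [4] is a form of Blackwell's theorem [5]. Buscemi [6] also characterizes this order by guessing probabilities. Up to normalization, $\delta$ is Le Cam's deficiency [7]. The symmetrization of $\beta$ is Nasser's *noisiness metric* [8], which he shows to induce the weak-* topology on channels. Theorem 3.4 separates that metric exponentially from Le Cam's distance. Blackwell also introduced comparison by problems with $k$ actions, and Bertschinger and Rauh [9] discuss qualitative separations between these orders. We are not aware of a published exponential separation between $\beta$ and $\delta$, or of the optimal exponent relating them.

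In entropic security, where the comparison is with a channel that leaks nothing, Dodis and Smith [10] reduce arbitrary secrets to one-bit secrets at a small cost. Lemma 3.3 shows that no such reduction exists for general pairs of channels.

Several of our tools have well-known sources. Random subfamilies of nearly disjoint sets appear in lower bounds for learning set functions [11]. The sampling argument in Theorem 4.1 is the leave-one-out method of learning theory. Section V-B is in the spirit of Shephard's work on indecomposable polytopes [22], and the subgradient balls in Section V-C come from Alexandrov's maximum principle. Lemma 6.1 adapts to limited independence the passage from weak to strong tail domination studied by Latała [23]. The first inequality of Theorem 5.1 and the upper bound of Theorem 7.1 are short consequences of [15] and [16]; our contribution in those theorems is the constructions.

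## IX. Conclusion

For comparisons between channels with $n\ge3$ inputs, the equivalence between $g$-leakage and Dalenius leakage has an additive counterpart with exponent $2/(n+1)$, and with no larger exponent. On large input spaces this guarantee is very weak. Two channels can treat every correlated secret almost identically while one gain function separates them almost perfectly. An approximate notion of refinement meant to protect against all gain functions should therefore be defined through $\delta$ directly.

It remains open whether the factor $n^6$ in Theorem 5.1 can be removed, and whether explicit channels can achieve an exponential separation with $\delta$ close to 1.
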